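\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}

\title{The optimal linear convergence rate for non-convex optimization under quadratic functional growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the oracle complexity of globally minimizing a smooth non-convex function with quadratic functional growth. The result covers every dimension $n\geq2$ and all values of the minimum curvature, maximum curvature and growth constant. It is sharp up to factors polynomial in $n$ and the condition number $\kappa$. For functions with a Lipschitz gradient, the cost of halving the error is $\max\{1,\kappa/2\}^{n/2}$ if the solution set is arbitrary, and $\max\{1,(\kappa+5)/8\}^{n/2}$ if the minimizer is unique. The upper bounds are attained by deterministic first order methods, and the lower bounds hold for randomized methods with any local oracle. The optimal method for a unique minimizer combines the isodiametric inequality with a fixed-step gradient scheme that certifies, for any two points, that one of them is far from the minimizer.

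\medskip\noindent\textbf{Keywords} Weakly convex optimization $\cdot$ Quadratic functional growth $\cdot$ Global optimization $\cdot$ Oracle complexity $\cdot$ Isodiametric inequality
\end{abstract}

\section{Introduction}
We seek a global solution of the unconstrained problem
\begin{align}\label{P}
f^\star:=\min_{x\in\R^n}f(x),
\end{align}
where $n\geq2$ and the solution set $X^\star$ is non-empty. The objective belongs to the class $\mathcal F_{\mu,L}(\R^n)$ of differentiable functions with minimum curvature $\mu<0$ and maximum curvature $L>0$. This means that $f-\tfrac\mu2\|\cdot\|^2$ and $\tfrac L2\|\cdot\|^2-f$ are convex, so that for all $x,w\in\R^n$
\begin{align}
f(w)&\leq f(x)+\langle\nabla f(x),w-x\rangle+\tfrac L2\|w-x\|^2,\label{up}\\
f(w)&\geq f(x)+\langle\nabla f(x),w-x\rangle+\tfrac\mu2\|w-x\|^2.\label{low}
\end{align}
The choice $\mu=-L$ gives the $L$-smooth functions. Our only further assumption is the following.

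\begin{definition}[\cite{NNG}]
The function $f$ has quadratic functional growth with constant $\mu_q\in(0,L)$ if
\begin{align}\label{QG}
f(x)-f^\star\geq\tfrac{\mu_q}{2}d_{X^\star}^2(x),\qquad\forall x\in\R^n,
\end{align}
where $d_{X^\star}$ is the distance to $X^\star$.
\end{definition}

Condition \eqref{QG} is the weakest of the usual substitutes for strong convexity \cite{KNS}. Unlike the Polyak-\L ojasiewicz (P\L) inequality, it allows local minimizers that are not global. Abbaszadehpeivasti, de Klerk and Zamani observed that it still suffices for the gradient method when the growth outweighs the negative curvature; see \cite{LDZ} for related results on the proximal point method. We use throughout the constants
\begin{align}\label{const}
\rho=\frac{-\mu L}{L-\mu},\qquad \nu=\frac{\mu_qL}{L-\mu_q},\qquad\kappa=\frac L{\mu_q}.
\end{align}

\begin{theorem}[{\cite[Theorems 3 and 6, Proposition 2]{AKZ}}]\label{T.old}
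Let $f\in\mathcal F_{\mu,L}(\R^n)$ satisfy \eqref{QG} with $\mu_q>\rho$. Then $f$ satisfies the P\L\ inequality, and the gradient method with step length $\tfrac1L$ converges linearly at a rate that does not depend on $n$.
\end{theorem}

The same paper shows that the gradient method cannot converge linearly without the P\L\ inequality \cite[Theorem 5]{AKZ}. It leaves open what other methods can achieve when $\mu_q\leq\rho$. We answer this question by computing the best possible linear rate.

We work in the black-box model. A method is given $n,\mu,L,\mu_q$, a point $x^1$ and a number $\Delta\geq f(x^1)-f^\star$. It does not know $f^\star$. It calls an oracle at points $x^1,x^2,\ldots$, which it chooses adaptively and possibly at random. The first order oracle returns $f(x)$ and $\nabla f(x)$. An oracle is \emph{local} if it gives the same answer at $x$ for any two functions that agree near $x$. For a class of functions, let $N(\varepsilon)$ be the least $N$ for which some first order method achieves
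\[
\min_{k\leq N}f(x^k)-f^\star\leq\varepsilon\Delta
\]
with probability at least $\tfrac23$ on every instance. We study the class $\cG$ of all $f\in\mathcal F_{\mu,L}(\R^n)$ satisfying \eqref{QG}, and its subclass $\cU$ of functions with a unique minimizer. Our main result reads as follows.

\begin{theorem}\label{T.main}
Define $\lambda\geq1$ by
\begin{align}\label{lambda}
\lambda^2=\max\Big\{1,\frac{\rho}{\mu_q}\Big\}\quad\text{for }\cG,\qquad\qquad
\lambda^2=\max\Big\{1,\frac{\rho+3\nu}{4\nu}\Big\}\quad\text{for }\cU.
\end{align}
There is an absolute constant $C$ such that, for both classes and all $0<\varepsilon\leq(n\kappa)^{-C}$,
\[
\big\lfloor(n\kappa)^{-C}\lambda^n\big\rfloor\ln\tfrac1\varepsilon\ \leq\ N(\varepsilon)\ \leq\ (n\kappa)^{C}\lambda^n\ln\tfrac1\varepsilon.
\]
The upper bound is attained by a deterministic method, and the lower bound holds for every local oracle. In particular, if $\mu=-L$, then $\lambda^2=\max\{1,\tfrac\kappa2\}$ for $\cG$ and $\lambda^2=\max\{1,\tfrac{\kappa+5}8\}$ for $\cU$.
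\end{theorem}

Thus the threshold in Theorem \ref{T.old} is the boundary of tractability on $\cG$ for all methods. For fixed $\mu,L,\mu_q$, the cost of halving the error is polynomial in $n$ if $\mu_q\geq\rho$ and exponential otherwise. Uniqueness of the minimizer moves the boundary to $\nu\geq\rho$. It also changes the base of the exponential, which is about half as large when $\rho/\mu_q$ is large.

Linear convergence under quadratic growth, at a cost exponential in $n$, is known in global optimization. It appears in the analysis of optimistic optimization \cite{Munos}. It also appears as the cluster problem of branch and bound \cite{DK,WSB}, where the number of boxes near a minimizer depends on the ratio between the curvature of the underestimator and the growth of $f$. Those results concern specific partitioning schemes. The classical lower bounds for smooth global optimization \cite{NY} assume no growth condition, and they match the upper bounds only up to factors that depend on the dimension. The more recent sharp results concern the P\L\ inequality and its variants \cite{YFL,MKT,Exact} or stationary points \cite{LP}. As far as we know, neither base in \eqref{lambda} has been determined before.

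We treat the class $\cG$ in Section \ref{S.gen}, where a covering argument suffices. The class $\cU$ requires a new method, which is developed in Section \ref{S.uni}. Section \ref{S.low} contains the lower bounds and completes the proof of Theorem \ref{T.main}. Some open questions are collected at the end.

\subsubsection*{Notation}
The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are Euclidean. We write $B(z,r)$ for the closed ball with center $z$ and radius $r$, and $\mathbb S$ for the unit sphere in $\R^n$. For $x\in\R^n$ we put
\[
x^+=x-\tfrac1L\nabla f(x),\qquad\phi(x)=f(x)-\tfrac1{2L}\|\nabla f(x)\|^2.
\]
Both are available after one oracle call, and $f^\star\leq f(x^+)\leq\phi(x)\leq f(x)$ by \eqref{up}. The symbol $O(\cdot)$ hides absolute constants only.

\section{Linear convergence for an arbitrary solution set}\label{S.gen}
Our upper bounds rest on the two inequalities in the next lemma. The first is a form of the interpolation inequality for $\mathcal F_{\mu,L}(\R^n)$ \cite{RGP}, written between a point and a minimizer.

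\begin{lemma}\label{L.basic}
Let $f\in\cG$ and $x^\star\in X^\star$.
\begin{enumerate}[i)]
\item If $x=\tfrac1L\sum_i\alpha_ip_i$ with $p_i\in\R^n$ and $\sum_i\alpha_i=L$, then
\begin{align}\label{three}
\phi(x)-f^\star+\tfrac{L-\rho}2\|x^+-x^\star\|^2\leq\sum_i\tfrac{\alpha_i}2\big(\|p_i-x^\star\|^2-\|p_i-x^+\|^2\big).
\end{align}
\item If $f\in\cU$, then for every $x\in\R^n$
\begin{align}\label{QGplus}
\phi(x)-f^\star\geq\tfrac\nu2\|x^+-x^\star\|^2.
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\in\R^n$, bound $f(x-t)$ from below by \eqref{low} at $x$ and from above by \eqref{up} at $x^\star$. This gives
\[
f(x)-f^\star\leq\tfrac L2\|x-x^\star\|^2-L\langle x^+-x^\star,t\rangle+\tfrac{L-\mu}2\|t\|^2.
\]
We minimize over $t$ and use $\tfrac{L^2}{L-\mu}=L-\rho$ and $f(x)=\phi(x)+\tfrac L2\|x-x^+\|^2$ to get
\[
\phi(x)-f^\star+\tfrac{L-\rho}2\|x^+-x^\star\|^2\leq\tfrac L2\big(\|x-x^\star\|^2-\|x-x^+\|^2\big).
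\]
Part $i)$ follows because $p\mapsto\|p-x^\star\|^2-\|p-x^+\|^2$ is affine. For part $ii)$, \eqref{QG} and \eqref{up} give
\[
f^\star+\tfrac{\mu_q}2\|w-x^\star\|^2\leq f(w)\leq\phi(x)+\tfrac L2\|w-x^+\|^2,
\]
and we take $w=x^\star+\tfrac L{L-\mu_q}(x^+-x^\star)$.
\end{proof}

We also need an economical covering of a ball.

\begin{theorem}[\cite{Rogers}]\label{T.Rogers}
For every $t>1$, a ball of radius $t$ in $\R^n$ can be covered by $O(n^{5/2}t^n)$ balls of radius one.
\end{theorem}

The method for $\cG$ covers the current search region by small balls and runs a regularized gradient method from each center. It is in the spirit of covering methods based on curvature bounds \cite{BrC,BaC,aBB}. Upper and lower curvature bounds are already used together in \cite{BaC}.

\begin{theorem}\label{T.gen}
Let $f\in\cG$ and $f(\bar x)-f^\star\leq\Delta$, and let $\lambda$ be given by \eqref{lambda} for $\cG$. A point $x$ with $f(x)-f^\star\leq\tfrac\Delta2$ can be found deterministically with $O(n^{9/2}\kappa\lambda^n)$ oracle calls.
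\end{theorem}
\begin{proof}
Put $R=\sqrt{2\Delta/\mu_q}$. By \eqref{QG}, the ball $B(\bar x,R)$ contains some $x^\star\in X^\star$. By Theorem \ref{T.Rogers}, it can be covered by $O(n^{5/2}\lambda^n)$ balls of radius $r=R/((1+\tfrac1n)\lambda)$. Let $m=\lceil n\kappa\rceil$. For each center $z$, set $y^0=z$ and compute
\[
x^k=\tfrac1L\big(\rho z+(L-\rho)y^{k-1}\big),\qquad y^k=(x^k)^+,\qquad k=1,\ldots,m.
\]
Inequality \eqref{three} yields
\[
\phi(x^k)-f^\star\leq\tfrac\rho2\|z-x^\star\|^2+\tfrac{L-\rho}2\big(\|y^{k-1}-x^\star\|^2-\|y^k-x^\star\|^2\big).
\]
For a center with $\|z-x^\star\|\leq r$, averaging over $k$ gives
\[
\min_k\phi(x^k)-f^\star\leq\tfrac12\big(\rho+\tfrac Lm\big)r^2\leq\tfrac{\mu_q}2\big(1+\tfrac1n\big)\lambda^2r^2=\frac{\Delta}{1+\frac1n}.
\]
Among all centers and all $k$, select the point $y^k$ with the smallest $\phi(x^k)$. Its error is at most $\Delta/(1+\tfrac1n)$. Since $(1+\tfrac1n)^n\geq2$, it suffices to carry out this procedure $n$ times.
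\end{proof}

\section{Linear convergence for a unique minimizer}\label{S.uni}
In this section $f\in\cU$, and $x^\star$ denotes the minimizer. A point with a small function value now rules out all distant locations of $x^\star$, while a point with a large value rules out nearby ones. We exploit both effects at once.

Inequalities \eqref{three} and \eqref{QGplus} remain valid if $\rho$ is increased or $\nu$ is decreased. If $\rho<(1+\tfrac1n)\nu$, we therefore replace $\rho$ by $\min\{L,(1+\tfrac1n)\nu\}$ and then $\nu$ by $\rho/(1+\tfrac1n)$. This multiplies $\lambda^n$ by at most $(1+\tfrac1{4n})^{n/2}<2$. Hence we may assume in this section that
\begin{align}\label{wlog}
(1+\tfrac1n)\nu\leq\rho\leq L\leq2\kappa\nu,\qquad4\lambda^2=K+3,\quad\text{where }K=\rho/\nu.
\end{align}

Algorithm \ref{A.duel} compares two points $z'$ and $z''$. It runs two interleaved gradient sequences, each attracted by one of the two points and by the other sequence. It then rejects one of the points.

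\begin{algorithm}[ht]
\caption{Comparison of two points}\label{A.duel}
Given $z',z'',\bar x\in\R^n$ and an integer $m\geq1$, set $x^0=\bar x$ and $y^{-1}=y^0=\bar x^+$.\\
Let $z^k=z'$ for odd $k$ and $z^k=z''$ for even $k$. For $k=1,\ldots,2m$ compute:
\begin{enumerate}
\item $x^k=\tfrac1L\big((\rho-\nu)z^k+\nu y^{k-1}+(L-\rho)y^{k-2}\big)$
\item $y^k=x^k-\tfrac1L\nabla f(x^k)$
\item $s^k=\phi(x^k)-\phi(x^{k-1})+\tfrac{\rho-\nu}2\|y^k-z^k\|^2+\tfrac\nu2\|y^k-y^{k-1}\|^2$
\end{enumerate}
Reject $z'$ if $\sum_{k\text{ odd}}s^k\geq\sum_{k\text{ even}}s^k$, and reject $z''$ otherwise.
\end{algorithm}

The next proposition shows that the rejected point is far from the minimizer. The bound does not involve the dimension.

\begin{proposition}\label{P.duel}
Let $f(\bar x)-f^\star\leq\Delta$. The point $z$ rejected by Algorithm \ref{A.duel} satisfies
\begin{align}\label{duel}
\|z-x^\star\|^2\geq\Big(1-\frac1{2m}\Big)\frac{\|z'-z''\|^2}{4\lambda^2}-\frac{2L\Delta}{m\nu(\rho-\nu)}.
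\end{align}
\end{proposition}
\begin{proof}
Let $s$ be the larger of the two sums in the algorithm. We apply \eqref{three} to $x^k$, drop the term $-\tfrac{L-\rho}2\|y^{k-2}-y^k\|^2$, and bound $\tfrac\nu2\|y^{k-1}-x^\star\|^2$ by $\phi(x^{k-1})-f^\star$ using \eqref{QGplus}. The unknown value $f^\star$ cancels, and we obtain
\[
s^k\leq\tfrac{\rho-\nu}2\|z^k-x^\star\|^2+\tfrac{L-\rho}2\big(\|y^{k-2}-x^\star\|^2-\|y^k-x^\star\|^2\big).
\]
The last term telescopes along each parity. Since $\tfrac\nu2\|y^0-x^\star\|^2\leq\Delta$,
\begin{align}\label{s.up}
s\leq m\,\tfrac{\rho-\nu}2\|z-x^\star\|^2+\tfrac{L-\rho}\nu\Delta.
\end{align}

Next, put $a_k=\|y^k-z^k\|$ and $d_k=\|y^k-y^{k-1}\|$. For $k\geq2$, the triangle and Cauchy-Schwarz inequalities give
\[
\|z'-z''\|^2\leq(a_{k-1}+a_k+d_k)^2\leq\big(2+2+(K-1)\big)\Big(\frac{a_{k-1}^2}2+\frac{a_k^2}2+\frac{d_k^2}{K-1}\Big).
\]
The first factor on the right equals $4\lambda^2$. Summing over $k=2,\ldots,2m$, we get
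\begin{align*}
2s\geq\sum_{k=1}^{2m}s^k&=\phi(x^{2m})-\phi(x^0)+\tfrac{\rho-\nu}2\sum_{k=1}^{2m}\Big(a_k^2+\frac{d_k^2}{K-1}\Big)\\
&\geq-\Delta+(2m-1)\,\tfrac{\rho-\nu}2\,\frac{\|z'-z''\|^2}{4\lambda^2}.
\end{align*}
Together with \eqref{s.up} and $\tfrac12+\tfrac{L-\rho}\nu\leq\tfrac L\nu$, this proves \eqref{duel}.
\end{proof}

Consequently, given two balls of radius $r$ whose centers are slightly more than $2\lambda r$ apart, we can certify that one of them misses $x^\star$. We do not control which one, so both balls should contain many candidates for $x^\star$. The following lemma provides such a pair for every candidate set that is not already concentrated. Its proof uses the isodiametric inequality: a subset of $\R^n$ with diameter at most $2t$ has volume at most that of a ball of radius $t$ \cite[Section 2.2]{EG}.

\begin{lemma}\label{L.balls}
Let $\ell\geq1$ and $0<r_0\leq R$, and set
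\[
M=\lceil n\log_2(8nR/r_0)\rceil,\qquad\eta=\frac1{30M\ell^n}.
\]
For every finite non-empty subset $S$ of a ball of radius $R$, one of the following holds.
\begin{enumerate}[i)]
\item There are $r\geq r_0$ and $z',z''\in\R^n$ with $\|z'-z''\|>2\ell r$ such that each of $B(z',r)$ and $B(z'',r)$ contains at least $\eta|S|$ points of $S$.
\item Some ball $B(a,(2\ell+1)r_0)$ contains at least half of $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega_r(z)=|S\cap B(z,r)|/|S|$ and $A_r=\{z:\omega_r(z)\geq\eta\}$. Suppose that $i)$ fails. Then $A_r$ has diameter at most $2\ell r$ for every $r\geq r_0$. If $V$ is the volume of the unit ball, it follows that
\begin{align}\label{iso}
\operatorname{vol}(A_r)\leq\ell^nr^nV,\qquad\forall r\geq r_0.
\end{align}
Let $Y$ and $W$ be independent and uniformly distributed on $S$ and on $B(0,1)$, respectively. The random point $Y+rW$ has density $\omega_r/(r^nV)$. We follow the probability
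\[
\pi(r)=\Pr(Y+rW\in A_r)
\]
from large radii down to $r_0$.

If $r\geq8nR$ and $\|W\|\leq1-\tfrac1{4n}$, then $S\subseteq B(Y,2R)\subseteq B(Y+rW,r)$. Thus $\pi(r)\geq(1-\tfrac1{4n})^n\geq\tfrac34$ for all $r\geq8nR$.

Now let $r\geq r_0$, $r'=(1+\tfrac1n)r$ and $r''=(1+\tfrac2n)r$. Since $B(Y+r'W,r')\subseteq B(Y+rW,r'')$, the event $Y+r'W\in A_{r'}$ implies $Y+rW\in A_{r''}$. Outside $A_r$, the density of $Y+rW$ is below $\eta/(r^nV)$. By \eqref{iso},
\[
\pi(r')\leq\pi(r)+\Pr(Y+rW\in A_{r''}\setminus A_r)\leq\pi(r)+\eta\ell^n\big(1+\tfrac2n\big)^n\leq\pi(r)+\tfrac1{4M}.
\]
As $(1+\tfrac1n)^Mr_0\geq8nR$, applying this inequality $M$ times gives $\pi(r_0)\geq\tfrac12$. In particular, there exists $a\in A_{r_0}$. Whenever $Y+r_0W\in A_{r_0}$ we have $\|Y-a\|\leq(2\ell+1)r_0$, which proves $ii)$.
\end{proof}

Algorithm \ref{A.main} puts the two ingredients together. Testing between pairs of balls is an idea from robust estimation \cite{Birge}. Discarding a fixed fraction of the candidates in each round is the principle of the halving algorithm \cite{Little}.

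\begin{algorithm}[ht]
\caption{Elimination method}\label{A.main}
Given $\bar x$ and $\Delta$, set $R=\sqrt{2\Delta/\mu_q}$, $\ell=(1+\tfrac2n)\lambda$, $r_0=R/(6\ell\sqrt\kappa)$ and $m=\lceil144n^2\ell^2\kappa^2\rceil$.\\
Let $S$ be a maximal $\tfrac{r_0}n$-separated subset of $B(\bar x,R)$. While $S\neq\emptyset$, apply Lemma \ref{L.balls}:
\begin{enumerate}
\item If $i)$ holds, run Algorithm \ref{A.duel} on $z',z''$ and delete $B(z,r)$ from $S$, where $z$ is the rejected point.
\item Otherwise, evaluate $f(a)$ and delete $B(a,(2\ell+1)r_0)$ from $S$.
\end{enumerate}
Return the point $a$ with the smallest value found in step 2.
\end{algorithm}

\begin{theorem}\label{T.uni}
Let $f\in\cU$ and $f(\bar x)-f^\star\leq\Delta$. Algorithm \ref{A.main} returns a point $a$ with $f(a)-f^\star\leq\tfrac\Delta2$ after $O\big(n^4\kappa^3\ln^2(n\kappa)\lambda^n\big)$ oracle calls.
\end{theorem}
\begin{proof}
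By \eqref{QG}, $x^\star\in B(\bar x,R)$. Hence the initial set $S$ contains a point $\hat x$ with $\|\hat x-x^\star\|\leq r_0/n$. We first show that step 1 never deletes $\hat x$. By \eqref{wlog} and the choice of the parameters,
\[
\frac{2L\Delta}{m\nu(\rho-\nu)}\leq\frac{nL\mu_qR^2}{m\nu^2}\leq\frac{4n\kappa R^2}m\leq\frac{r_0^2}n.
\]
Since $\|z'-z''\|>2\ell r$, $r\geq r_0$ and $m\geq2n$, Proposition \ref{P.duel} gives
\[
\|z-x^\star\|^2\geq\Big(\big(1+\tfrac2n\big)^2-\tfrac2n\Big)r^2>\big(1+\tfrac1n\big)^2r^2.
\]
Therefore $\hat x\notin B(z,r)$.

Each round deletes at least a fraction $\eta$ of $S$, so the algorithm stops and $\hat x$ is deleted in step 2. The corresponding center satisfies $\|a-x^\star\|\leq4\ell r_0$. By \eqref{up},
\[
f(a)-f^\star\leq8L\ell^2r_0^2=\tfrac49\Delta.
\]

It remains to count the oracle calls. From \eqref{wlog} we have $\ell^2\leq K+3\leq5\kappa$, so $R/r_0=O(\kappa)$ and $m=O(n^2\kappa^3)$. A volume comparison shows that the initial set has at most $(3nR/r_0)^n$ points. The number of rounds is thus at most
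\[
1+\eta^{-1}n\ln(3nR/r_0)=O\big(n^2\ln^2(n\kappa)\lambda^n\big),
\]
and each round uses at most $2m+1$ calls.
\end{proof}

\section{Matching lower bounds}\label{S.low}
In this section we show that neither value of $\lambda$ can be improved. The constants $\rho$ and $\nu$ are again those of \eqref{const}. We treat the two classes together, with $\lambda$ given by \eqref{lambda}, and put
\begin{align}\label{par}
\delta=\frac1{9n^2\lambda^2},\qquad\theta=\frac\delta{20n},\qquad T=\Big\lfloor\frac{\lambda^{n-1}}{24n\ln(3/\delta)}\Big\rfloor.
\end{align}
We assume that $T\geq1$, which implies $\lambda^2>1+\tfrac1n$.

The hard functions are obtained from the regularization of Lasry and Lions \cite{LL}. An \emph{atom} is a pair $(y,h)\in\R^n\times[0,\infty)$, consisting of a location and a height. For a non-empty compact set $\mathcal A$ of atoms, define
\begin{align}\label{LL}
v(z)=\min_{(y,h)\in\mathcal A}\big\{h+\|z-y\|^2\big\},\qquad
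f(x)=\max_{z\in\R^n}\big\{\tfrac\rho2v(z)+\tfrac\mu2\|x-z\|^2\big\}.
\end{align}

\begin{lemma}\label{L.LL}
The maximum in \eqref{LL} is attained at a unique point $z(x)$, and the following hold.
\begin{enumerate}[i)]
\item $f\in\mathcal F_{\mu,L}(\R^n)$, $f\geq\tfrac\rho2v$, and $f(y)\leq\tfrac\rho2h$ for all $(y,h)\in\mathcal A$.
\item If $\tilde v,\tilde f$ come from another set of atoms and $\tilde v=v$ near $z(x)$, then $\tilde f=f$ near $x$.
\item If $\rho h\geq\nu\|y-x^\star\|^2$ for all $(y,h)\in\mathcal A$, then $f\geq\tfrac{\mu_q}2\|\cdot-x^\star\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $v-\|\cdot\|^2$ is concave and $\rho+\mu<0$. The maximization problem is therefore strongly concave, $z(x)$ is unique and Lipschitz in $x$, and $f$ is differentiable. Part $ii)$ follows, since a local maximizer of a concave function is global.

For $i)$, the function $f-\tfrac\mu2\|\cdot\|^2$ is a supremum of affine functions. Moreover, by \eqref{const},
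\[
\rho\|z\|^2+\mu\|x-z\|^2-L\|x\|^2=-\tfrac1{L-\mu}\|(L-\mu)x+\mu z\|^2.
\]
Hence $f-\tfrac L2\|\cdot\|^2$ is the partial maximum of a jointly concave function, and so it is concave. Taking $z=x$ gives $f\geq\tfrac\rho2v$. The bound $v(z)\leq h+\|z-y\|^2$ gives $f(y)\leq\tfrac\rho2h$.

For $iii)$, let $x^\star=0$. Then
\[
\rho v(z)\geq\min_y\big\{\nu\|y\|^2+\rho\|z-y\|^2\big\}=\gamma\|z\|^2,\qquad\tfrac1\gamma=\tfrac1\nu+\tfrac1\rho=\tfrac1{\mu_q}-\tfrac1\mu.
\]
The choice $z=\tfrac{\mu_q}\gamma x$ gives $2f(x)\geq\mu_q^2(\tfrac1\gamma+\tfrac1\mu)\|x\|^2=\mu_q\|x\|^2$.
\end{proof}

For $\xi\in\mathbb S$, let $\sigma(t)$ be the normalized measure of the cap $\{u\in\mathbb S:\langle u,\xi\rangle\geq t\}$. For $t\in[0,1)$ it is proportional to
\[
(1-t^2)^{(n-1)/2}\int_0^1\frac{w^{n-2}\,dw}{\sqrt{1-(1-t^2)w^2}}.
\]
The integral decreases in $t$, so
\begin{align}\label{cap}
\frac{\sigma(t)}{\sigma(s)}\leq\Big(\frac{1-t^2}{1-s^2}\Big)^{(n-1)/2},\qquad0\leq s\leq t<1.
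\end{align}
We fix a radius $c\in(0,1)$ and a finite set $Q\subseteq\mathbb S$ as follows.
\begin{itemize}
\item For $\cU$, let $c=\sqrt{1-\lambda^{-2}-2\delta}$, and let $Q$ consist of one vector.
\item For $\cG$, let $c=1-\tfrac1{n\lambda^2}-8\delta$, and let $Q$ be a $\delta$-separated set with
\begin{align}\label{Q}
|Q|\leq\frac{2n\ln(3/\delta)}{\sigma(1-\frac1n)},\qquad\max_{\xi\in Q}\langle u,\xi\rangle\geq1-\tfrac1n-2\delta,\quad\forall u\in\mathbb S.
\end{align}
\end{itemize}
To obtain the set in \eqref{Q}, take a $\delta$-net of $\mathbb S$ with at most $(3/\delta)^n$ points. Cover it greedily by caps with $t=1-\tfrac1n$. By averaging, each cap can be chosen to contain at least a fraction $\sigma(t)$ of the uncovered points, so $1+n\ln(3/\delta)/\sigma(t)$ caps suffice. Let $Q$ be a maximal $\delta$-separated subset of their centers.

Put $b=1-2\delta-c^2$. For $\cU$ we have $b=\lambda^{-2}$ and $c^2>\tfrac1{n\lambda^2}-2\delta\geq16\delta$. For $\cG$ we have $b\geq1-c-2\delta\geq6\delta$ and $c>\tfrac12$. In both cases,
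\begin{align}\label{bc}
c>\delta,\qquad\delta\leq b\leq1-3\delta.
\end{align}

We now build a random tree, in which each node hides its children behind a sphere of spurious local minimizers. Let $J\geq1$, let $O_1,\ldots,O_J$ be independent Haar-distributed orthogonal matrices, and let $\tau_j=\theta^{j-1}$. The only node of level $1$ is the origin. A node $p$ of level $j\leq J$ has the children $p+\tau_j\xi$, $\xi\in O_jQ$, and it carries
\begin{itemize}
\item the central atom $\big(p,(1-3\delta)\tau_j^2\big)$;
\item the inner atoms $\big(p+c\tau_ju,\,b\tau_j^2\big)$, $u\in E_j$;
\item the outer atoms $\big(p+2\tau_ju,\,5n\tau_j^2\big)$, $u\in\mathbb S$.
\end{itemize}
Here $E_j=\mathbb S$ for $\cG$. For $\cU$ we take $E_j=\{u\in\mathbb S:\langle u,\xi\rangle\geq-(c-\delta)\}$, where $O_jQ=\{\xi\}$. A node $p$ of level $J+1$ is a \emph{leaf} and carries the single atom $(p,0)$. Let $v$ and $f$ be defined by \eqref{LL} from all these atoms.

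Since $\theta\leq\tfrac12$, the atoms of a node of level $j+1$ and of its descendants are located within distance $2\theta\tau_j\leq\delta\tau_j$ of that node. As $Q$ is $\delta$-separated, distinct nodes of level $j\geq2$ are at distance at least $(\delta-4\theta)\tau_{j-1}\geq18n\tau_j$ from each other.

\begin{lemma}\label{L.class}
For all $O_1,\ldots,O_J$, the function $f$ belongs to the class under consideration. Moreover, $f^\star=0$ and $f(0)\leq\tfrac\rho2$.
\end{lemma}
\begin{proof}
By Lemma \ref{L.LL} $i)$, we have $f\in\mathcal F_{\mu,L}(\R^n)$, $f^\star=0$ and $f(0)\leq\tfrac\rho2$, and $X^\star$ is the set of leaves. It remains to verify \eqref{QG}, which we do atom by atom. The required inequalities are trivial for the leaves. For any other node, we translate and rescale so that $p=0$ and $\tau_j=1$.

First consider $\cU$, and let $K=\rho/\nu=4\lambda^2-3$. By Lemma \ref{L.LL} $iii)$, we need $\|y-x^\star\|^2\leq Kh$ for each atom. The only leaf $x^\star$ satisfies $\|x^\star-\xi\|\leq\delta$. Hence $\|x^\star\|^2\leq1+3\delta$, and $\langle u,x^\star\rangle\geq-c$ for $u\in E_j$. For the inner atoms,
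\[
\|cu-x^\star\|^2\leq3c^2+1+3\delta\leq4-3\lambda^{-2}=Kb.
\]
The same estimate and \eqref{bc} give $\|x^\star\|^2\leq Kb\leq K(1-3\delta)$ for the central atom. For the outer atoms, $(3+\delta)^2\leq10\leq5nK$.

Now consider $\cG$. As $f\geq\tfrac\rho2v$ and $\rho=\lambda^2\mu_q$, we need $d_{X^\star}^2(z)\leq\lambda^2(h+\|z-y\|^2)$ for each atom and each $z$. Let $r=\|z\|$. Every child is within distance $\delta$ of a leaf, so \eqref{Q} gives
\begin{align}\label{dist}
d_{X^\star}^2(z)\leq r^2-2\big(1-\tfrac1n-3\delta\big)r+1+3\delta\leq r^2+1+3\delta.
\end{align}
The minimum of $h+\|z-y\|^2$ over the inner atoms is $r^2-2cr+1-2\delta$. Put $\beta=\lambda^2-1-5\lambda^2\delta>0$. The first bound in \eqref{dist} yields
\begin{align*}
&\lambda^2(r^2-2cr+1-2\delta)-d_{X^\star}^2(z)\\
&\qquad\geq(\lambda^2-1)r^2-2(\lambda^2-1-8\lambda^2\delta+3\delta)r+(\lambda^2-1-2\lambda^2\delta-3\delta)\geq\beta(r-1)^2.
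\end{align*}
For the central atom, $\lambda^2(r^2+1-3\delta)\geq r^2+1+3\delta$, because $\lambda^2-1>\tfrac1n\geq6\lambda^2\delta$. For the outer atoms we use $r^2\leq(1+\tfrac1n)(r-2)^2+4(n+1)$ to get
\[
\lambda^2\big((r-2)^2+5n\big)\geq(1+\tfrac1n)(r-2)^2+5(n+1)\geq r^2+n+1.
\]
In these two cases the second bound in \eqref{dist} completes the proof.
\end{proof}

For $j\leq J$, define $v_j$, $f_j$ and $z_j(\cdot)$ by \eqref{LL} from the atoms of the levels $1,\ldots,j$, with $E_j$ replaced by $\mathbb S$. They depend on $O_1,\ldots,O_{j-1}$ only. We say that a point $z$ \emph{hits} level $j$ if there are a node $p$ of level $j$ and $\xi\in O_jQ$ such that
\[
0<\|z-p\|\leq7n\tau_j,\qquad|\langle z-p,\xi\rangle|\geq(c-\delta)\|z-p\|.
\]
The next lemma shows that the deeper levels are invisible unless a hit occurs, and that hits are rare.

\begin{lemma}\label{L.hide}
Let $j\leq J$ and $z\in\R^n$.
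\begin{enumerate}[i)]
\item If $z$ does not hit level $j$, then $v=v_j$ near $z$.
\item Given $O_1,\ldots,O_{j-1}$, the point $z$ hits level $j$ with probability at most $\tfrac1{2T}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We pass from $v_j$ to $v$ by making two changes at each of the finitely many nodes of level $j$. We delete the inner atoms with $u\notin E_j$, and we add the atoms of the descendants. We show that these changes have no effect near $z$. Normalize so that $p=0$ and $\tau_j=1$, and let $r=\|z\|$. Each added atom is located within distance $\delta$ of some $\xi\in O_jQ$.

If $r>7n$, the inner atoms and the added atoms give values of at least $r^2-3r$ at $z$. The best outer atom gives $r^2-4r+4+5n$, which is strictly smaller. If $r=0$, the inner atoms and the added atoms give at least $1-2\delta$, while the central atom gives $1-3\delta$. In both cases the claim follows by continuity.

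If $0<r\leq7n$, then $|\langle z,\xi\rangle|<(c-\delta)r$ for all $\xi\in O_jQ$. The added atoms thus give at least $r^2-2cr+(1-\delta)^2$. This is strictly larger than the value $r^2-2cr+1-2\delta$ of the best inner atom. For $w$ near $z$, the best inner atom has direction $w/\|w\|\in E_j$, so it is not deleted. This proves $i)$.

For $ii)$, note that at most one node of level $j$ is within distance $7n\tau_j$ of $z$. The probability of a hit is therefore at most $2|Q|\sigma(c-\delta)$. For $\cU$, we have
\[
1-(c-\delta)^2\leq\lambda^{-2}+4\delta\leq(1+\tfrac1n)\lambda^{-2},
\]
and \eqref{cap} with $s=0$ gives $2\sigma(c-\delta)\leq2\lambda^{1-n}$. For $\cG$, we have $1-(c-\delta)=(1+\tfrac1n)/(n\lambda^2)<\tfrac1n$, and \eqref{cap} gives
\[
\frac{\sigma(c-\delta)}{\sigma(1-\frac1n)}\leq\Big(\frac{1+\frac1n}{1-\frac1{2n}}\Big)^{(n-1)/2}\lambda^{1-n}\leq3\lambda^{1-n}.
\]
In view of \eqref{Q}, the probability is at most $12n\ln(3/\delta)\lambda^{1-n}\leq\tfrac1{2T}$ in both cases.
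\end{proof}

We can now bound the rate of an arbitrary method.

\begin{theorem}\label{T.low}
Consider either $\cG$ or $\cU$, and let $\theta$ and $T\geq1$ be given by \eqref{par}. For every randomized method with a local oracle and all $N$, $x^1$ and $\Delta>0$, the class contains a function $f$ with $f(x^1)-f^\star\leq\Delta$ such that, with probability at least $\tfrac12$,
\[
\min_{k\leq N}f(x^k)-f^\star>\theta^{\,1+4N/T}\Delta.
\]
\end{theorem}
\begin{proof}
Both classes are invariant under translations and under $f\mapsto s^2f(\cdot/s)$, so we may take $x^1=0$ and $\Delta=\tfrac\rho2$. Let $f$ be the random function constructed above with $J=\lfloor2N/T\rfloor+1$. By Lemma \ref{L.class}, it is an admissible instance. Fix the random seed of the method, and let the method make infinitely many calls, repeating the last one if necessary.

We keep a counter $j$, initially equal to $1$. When the method calls the oracle at $x$, we increase $j$ by one as long as $j\leq J$ and $z_j(x)$ hits level $j$. If $j\leq J$ afterwards, we charge the call to level $j$. In this case $f=f_j$ near $x$, by Lemma \ref{L.hide} $i)$ and Lemma \ref{L.LL} $ii)$. Let $N_j$ be the number of calls charged to level $j$, with $N_j=\infty$ if the counter never reaches $j$.

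The history up to the moment when the counter reaches $j$, including the pending call, is determined by $O_1,\ldots,O_{j-1}$. While the counter equals $j$, the method receives the answers of $f_j$. Consider the first $T$ calls, starting with the pending one, that it would make if it kept receiving these answers. They are also determined by $O_1,\ldots,O_{j-1}$. The event $N_j<T$ requires $z_j(x)$ to hit level $j$ for one of these $T$ points $x$. By Lemma \ref{L.hide} $ii)$,
\[
\Pr(N_j\geq T\mid O_1,\ldots,O_{j-1})\geq\tfrac12.
\]
Since $N_j$ is determined by $O_1,\ldots,O_j$, the number of levels with $N_j\geq T$ stochastically dominates a binomial variable with parameters $J$ and $\tfrac12$. Hence, with probability at least $\tfrac12$, we have $\sum_jN_j\geq JT/2>N$.

On this event, each of the first $N$ calls is charged to some level $j\leq J$. All atoms of $v_j$ have height at least $\delta\tau_J^2$, by \eqref{bc}. Therefore
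\[
f(x^k)=f_j(x^k)\geq\tfrac\rho2\delta\tau_J^2>\theta^{\,1+4N/T}\Delta,\qquad k\leq N.
\]
Averaging over the seed and over $O_1,\ldots,O_J$ yields a fixed $f$ for which this holds with probability at least $\tfrac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T.main}]
For the upper bound, apply Theorem \ref{T.gen} or Theorem \ref{T.uni} repeatedly, $\lceil\log_2\tfrac1\varepsilon\rceil$ times, and call the oracle at the final point.

For the lower bound, let $t=\lambda^{n-1}/(24n\ln(3/\delta))$. Since $\lambda^2\leq\kappa$ and $n\kappa\geq2$, we can choose the absolute constant $C$ so large that
\[
(n\kappa)^{-C}\leq\theta^2,\qquad(n\kappa)^{-C}\lambda^n\leq\frac t{16\ln(1/\theta)}.
\]
If $(n\kappa)^{-C}\lambda^n<1$, there is nothing to prove. Otherwise $T=\lfloor t\rfloor\geq\max\{1,t/2\}$. By Theorem \ref{T.low}, a method that succeeds with probability $\tfrac23$ within $N$ calls must have $\theta^{1+4N/T}\leq\varepsilon$. As $\varepsilon\leq\theta^2$, this gives
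\[
N\geq\frac T4\Big(\frac{\ln(1/\varepsilon)}{\ln(1/\theta)}-1\Big)\geq\frac{t\ln(1/\varepsilon)}{16\ln(1/\theta)}\geq(n\kappa)^{-C}\lambda^n\ln\tfrac1\varepsilon.\qedhere
\]
\end{proof}

\section{Concluding remarks}
We have determined, up to polynomial factors, the best linear rate that any black-box method can attain on smooth non-convex functions with quadratic functional growth. The rate is governed by the ratio $\rho/\mu_q$ for arbitrary solution sets and by $\rho/\nu$ for a unique minimizer. Neither randomization nor a stronger local oracle changes the base of the exponential.

Several questions remain. We did not optimize the polynomial factors, and our lower bound is informative only when $\lambda^n$ exceeds them. Algorithm \ref{A.main} is economical in oracle calls, but the search for the two balls is expensive, and we do not know whether a running time of order $\lambda^n$ is possible on $\cU$. It would also be interesting to find the base for classes between $\cU$ and $\cG$, such as functions with a convex solution set, and for a unique minimizer when \eqref{QG} holds only on the initial sublevel set.

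\end{document}
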